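# How Nonlinear Must the Inner Algorithm Be? Minimax Rates for Online-Within-Online Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a learner that processes $T$ tasks of $n$ points each, fully online, and competes with the best linear feature map in hindsight. The method of Denevi, Stamos, Ciliberto and Pontil for this problem has a remainder of order $T^{-1/4}$, and its inner algorithm is linear in the subgradients of the current task. We determine the best worst-case remainder that any meta-algorithm can obtain with such an inner algorithm, and with inner algorithms of every higher polynomial degree. For convex Lipschitz losses, bounded adversarial inputs and dimension at least $T$, our lower and upper bounds match up to universal constants. The optimal remainder is $\sqrt{\log(1+T/n)/T}$ for linear inner algorithms, $n^{-1/2}T^{-1/4}$ for cubic ones when $n\ge2\sqrt T$, and $\sqrt{\log T/(nT)}$ with no restriction on the degree. The last rate requires degree of order $\min\{n,\log T\}$. The lower bounds use labels with limited independence. The upper bounds are dimension-free and extend to the statistical setting.

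## 1 Introduction

Experience with earlier tasks should make a new task cheaper to learn. Many Meta-Learning methods pursue this goal by fixing a simple inner algorithm, typically a form of gradient descent, and letting a meta-algorithm tune its starting point, step size or preconditioner [1, 2, 3, 4]. The simplicity of the inner algorithm may have a cost that no meta-algorithm can remove. In this work we compute that cost.

Our starting point is the *Online-Within-Online* (OWO) method of Denevi, Stamos, Ciliberto and Pontil [1], which leaves two questions about learning a shared feature map. First, its bound has a remainder of order $T^{-1/4}$, against $T^{-1/2}$ for a shared bias, and the authors suggest that feature learning is the harder problem. Second, for adversarial data the leading term of the bound involves the feature maps chosen by the method instead of the best one in hindsight. They ask whether this comes from the analysis or from the problem.

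The answers depend on the inner algorithm. In both examples of [1], its iterates are linear in the subgradients of the current task. On linear losses, such an algorithm gains nothing in expectation from labels that are pairwise independent random signs. Yet pairwise independent labels can make some tasks almost perfectly predictable. An inner algorithm of higher degree is fooled only by labels with more independence, and for these the predictable tasks are rarer. We show that this obstruction determines the minimax rate at every degree. Earlier results are discussed in App. A.

**Contributions.** First, we prove a lower bound for inner algorithms of any given degree, with no restriction on how past subgradients are used across tasks. Second, we construct a method that matches it, up to a constant independent of $n$, $T$, the dimension and the degree. Third, we convert the upper bound to the statistical setting. Finally, we show by an example that the algorithm of [1] does not attain the leading term of the best feature map, however it is tuned, whereas our method attains it already with degree one.

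**Paper organization.** Sec. 2 gives the setting and the main theorem, and Sec. 3 the basic tools. The lower bound is proved in Sec. 4 and the upper bound in Sec. 5. Sec. 6 treats the statistical setting, Sec. 7 gives examples and Sec. 8 concludes. Three technical proofs are in the appendix.

## 2 Setting

Let $n,T\ge2$. At step $i\le n$ of task $t\le T$, the learner outputs $w_{t,i}\in\mathbb R^d$ and incurs the error $\ell(\langle x_{t,i},w_{t,i}\rangle,y_{t,i})$. It then observes $g_{t,i}=s_{t,i}x_{t,i}$, where $s_{t,i}$ is a subgradient of $\ell(\cdot,y_{t,i})$ at the prediction.

**Assumption 1** (Loss and inputs). *The loss is convex and 1-Lipschitz in its first argument, and the inputs have Euclidean norm at most 1.*

A *learner* is a collection of maps that compute each $w_{t,i}$ from all the earlier subgradients. We classify learners by their dependence on the current task.

**Definition 1** (Degree). *A learner has degree at most $D$ if, for all $t,i$ and all earlier subgradients, the function*
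$$\sigma\in\{\pm1\}^{i-1}\ \mapsto\ w_{t,i}\big(\text{tasks }1,\dots,t-1;\ \sigma_1g_{t,1},\dots,\sigma_{i-1}g_{t,i-1}\big)$$
*agrees with a polynomial of degree at most $D$.*

The coefficients may depend arbitrarily on past tasks and on the matrices $g_{t,j}g_{t,j}^\top$, $j<i$. Degree one therefore includes both examples of [1], as well as unprojected gradient descent with momentum, AdaGrad and Adam, with any parameters learned from past tasks. Projections and non-quadratic regularizers generally raise the degree. Every learner has degree at most $n-1$.

As in [1], the feature maps form the set $\mathcal S=\{\theta\succeq0:\operatorname{Tr}\theta\le1\}$. Given comparators $(\hat w_t)_{t=1}^T$, let
$$\hat B=\frac1T\sum_t\hat w_t\hat w_t^\top,\qquad C^g=\frac1{nT}\sum_{t,i}g_{t,i}g_{t,i}^\top,\qquad \mathrm{Reg}=\frac1{nT}\sum_{t,i}\langle g_{t,i},w_{t,i}-\hat w_t\rangle .$$
By convexity, $\mathrm{Reg}$ bounds the average excess error over the comparators, with equality for the linear loss $\ell(\hat y,y)=y\hat y$. Moreover, $C^g\preceq C^{\rm tot}=\frac1{nT}\sum_{t,i}x_{t,i}x_{t,i}^\top$.

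We call $(\theta,(\hat w_t)_t)$ *admissible* if $\theta\in\mathcal S$ and every $\hat w_t$ lies in $\operatorname{Ran}\theta$. An oracle that knows $\theta$ can run gradient descent on each task with preconditioner $\theta$ and the best constant step size. The standard analysis then gives
$$\mathrm{Reg}\le\sqrt{\operatorname{Tr}(\theta^\dagger\hat B)\operatorname{Tr}(\theta C^g)/n}.$$
This is the constant-step version of the benchmark in [1, Cor. 46]. We study the price of not knowing $\theta$, normalizing the scale of the comparators.

**Definition 2** (Overhead). *The overhead of a learner $\mathcal A$ is*
$$\Delta(\mathcal A)=\sup\Big\{\mathrm{Reg}-\sqrt{\operatorname{Tr}(\theta C^g)/n}\Big\},$$
*where the supremum is over all sequences $(g_{t,i})$ in the unit ball and all admissible pairs with $\operatorname{Tr}(\theta^\dagger\hat B)\le1$. We denote by $\Delta_D$ the infimum of $\Delta(\mathcal A)$ over the learners of degree at most $D$.*

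The letters $c,c_0,c_1,\dots$ denote positive universal constants, and $\lesssim,\gtrsim,\asymp$ hide only such constants. For integers $k\ge1$, define
$$m_k=\min\Big\{\frac nk,\,T^{1/k}\Big\},\qquad \Lambda_1=n\log\Big(1+\frac Tn\Big),\qquad \Lambda_k=\frac{m_k\log T}{\log(1+m_k)}\quad(k\ge2).$$

**Theorem 1** (Minimax overhead). *Let $n,T\ge2$, $d\ge T$, $D\ge1$ and $k=\lceil D/2\rceil$. Then*
$$\Delta_D\asymp\sqrt{\frac{\Lambda_k}{nT}}.$$
*The upper bound holds in every dimension $d$.*

The theorem follows from Thm. 6 and Thm. 8 below. The table lists some special cases.

| Degree $D$ | Range | Order of $\Delta_D$ |
|---|---|---|
| $1,2$ | all $n,T$ | $\sqrt{\log(1+T/n)/T}$ |
| $3,4$ | $n\ge2\sqrt T$ | $n^{-1/2}\,T^{-1/4}$ |
| $2k-1,\,2k$, with $2\le k\le\log T$ | $n\ge kT^{1/k}$ | $\sqrt{kT^{1/k}/(nT)}$ |
| at least $\min\{n,\log T\}$ | all $n,T$ | $\sqrt{\log T/(nT)}$ |

## 3 Preliminaries: gains and within-task rules

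We use the duality between regret and gain from unconstrained Online Learning [5, 6]. The *gain* of a learner is $\mathcal G=-\sum_{t,i}\langle g_{t,i},w_{t,i}\rangle$. A linear combination of learners, all fed with the same subgradients, has the corresponding combination of their gains. Its degree is at most the largest of their degrees. Let
$$q_t=\sum_ig_{t,i},\qquad G_t=\sum_ig_{t,i}g_{t,i}^\top,\qquad V=\sum_tq_tq_t^\top,\qquad K=\sum_tG_t,$$
$$\Gamma=\max_{\theta\in\mathcal S}\Big\{\sqrt{\operatorname{Tr}(\theta V)}-\sqrt{\operatorname{Tr}(\theta K)}\Big\}.$$
Since $0\in\mathcal S$, we have $\Gamma\ge0$.

**Lemma 2** (Dual form of the overhead). *Every admissible pair satisfies*
$$nT\,\mathrm{Reg}\le\sqrt{T\operatorname{Tr}(\theta^\dagger\hat B)\operatorname{Tr}(\theta V)}-\mathcal G.\tag{1}$$
*Moreover, $n\sqrt T\,\Delta(\mathcal A)=\sup\{\Gamma-\mathcal G/\sqrt T\}$, where the supremum is over the sequences of subgradients.*

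**Proof.** Write $\hat w_t=\theta^{1/2}v_t$ with $v_t\in\operatorname{Ran}\theta$, so that $\sum_t\|v_t\|^2=T\operatorname{Tr}(\theta^\dagger\hat B)$. Then $nT\,\mathrm{Reg}=-\sum_t\langle\theta^{1/2}q_t,v_t\rangle-\mathcal G$, and Eq. (1) is the Cauchy–Schwarz inequality. It is tight when $v_t=-a\theta^{1/2}q_t$ for a common $a\ge0$. Since $C^g=K/(nT)$, the second claim follows. ∎

A *rule* is a learner for a single task $g_1,\dots,g_n$. For rules we drop the task index and write $q$, $G$ and $\tau=\operatorname{Tr}G\le n$.

**Lemma 3** (Two rules).

1. *For every symmetric $A$, there is a rule $\mathrm{Lin}(A)$ of degree one with gain $q^\top Aq-\operatorname{Tr}(AG)$.*
2. *For every integer $r\ge1$ and real $v\ge r$, there is a rule $\mathrm{Pow}(r,v)$ of degree at most $2r-1$ with gain at least*
$$\Big(\frac{\|q\|^2}{7rv}\Big)^r\mathbf 1[\tau\le v]-\frac{r\tau}{2v}.$$
*Its outputs lie in the span of the past subgradients.*

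**Proof.** Let $p_i=\sum_{j\le i}g_j$ and $\tau_i=\sum_{j\le i}\|g_j\|^2$. For the first point, take $w_i=-2Ap_{i-1}$ and expand $q^\top Aq$.

For the second point, let $a=4rv$ and
$$U_i=\Big(1+\frac{\|p_i\|^2}{a}\Big)^re^{-2r^2\tau_i/a},\qquad w_i=-\frac{2rU_{i-1}}{a+\|p_{i-1}\|^2}\,p_{i-1}.$$
Sign changes do not affect $\tau_i$, so the degree is at most $2r-1$. The number $y=2r\langle p_{i-1},g_i\rangle/(a+\|p_{i-1}\|^2)$ satisfies $|y|\le r\|g_i\|/\sqrt a\le1/2$. Using $(1+z)^r\le e^{rz}$ for $z\ge-1$, and $e^{y-y^2}\le1+y$, we get
$$U_i\le U_{i-1}e^{y+(r-2r^2)\|g_i\|^2/a}\le U_{i-1}e^{y-y^2}\le U_{i-1}-\langle g_i,w_i\rangle .$$
The gain is thus at least
$$U_n-1\ge\Big(\frac{\|q\|^2}{4rv}\Big)^re^{-r\tau/(2v)}+e^{-r\tau/(2v)}-1.$$
We conclude by $e^{-x}\ge1-x$ and $4\sqrt e<7$. ∎

## 4 Lower bound

A random $\sigma\in\{\pm1\}^n$ is *$s$-wise independent* if any $s$ or fewer of its coordinates are independent and uniform. We need such vectors whose sum has a heavy tail. Derksen, Ivanov, Lee and Viola [7, Thm. 4] prove a statement of the following form for $k\lesssim n^{1/3}$. We need the full range of $k$, so we give a direct construction in App. C.

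**Lemma 4** (Heavy tails under limited independence). *Let $k\ge1$ and $64\le z\le n/k$. There is a $(2k+1)$-wise independent $\sigma\in\{\pm1\}^n$ with*
$$\mathbb P\Big(\Big|\sum_i\sigma_i\Big|\ge\sqrt{nkz}\Big)\ge(c_3z)^{-k},\qquad c_3=4e^{66}.$$

The next result turns a heavy tail within one task into a lower bound across tasks.

**Proposition 5** (From tails to overhead). *Let $d\ge T$ and let $\sigma$ be $(D+1)$-wise independent, with $\mathbb P(|\sum_i\sigma_i|\ge u)\ge p$ for some $u,p>0$. Let the integers $b,j\ge1$ and the number $\pi>0$ satisfy*
$$u^2\ge2nb,\qquad \pi\le1-(1-p)^b,\qquad b(2/\pi)^j\le T.$$
*Then $n\sqrt T\,\Delta_D\ge u\sqrt j/6$.*

**Proof.** Form $\lfloor T/(bj)\rfloor$ groups of tasks, each consisting of $j$ blocks of $b$ tasks. Since $T/(bj)\ge\pi^{-j}2^j/j\ge2\pi^{-j}$, there are at least $\pi^{-j}$ groups. For a task $t$ in group $a$, set $g_{t,i}=\sigma_{t,i}e_a$, where the $e_a$ are orthonormal and the $\sigma_t$ are independent copies of $\sigma$. The remaining tasks have zero subgradients.

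Fix a learner of degree at most $D$. Conditionally on the past tasks, $\langle g_{t,i},w_{t,i}\rangle$ is $\sigma_{t,i}$ times a polynomial of degree at most $D$ in $\sigma_{t,1},\dots,\sigma_{t,i-1}$. It therefore has mean zero. Hence $\mathbb E\,\mathcal G=0$, and Lemma 2 gives
$$n\sqrt T\,\Delta_D\ge\mathbb E\,\Gamma.\tag{2}$$

Call a group *good* if each of its blocks contains a task with $\|q_t\|\ge u$. The groups are independently good with probability at least $\pi^j$. So some group $a$ is good with probability at least $1-1/e$. In that event, the choice $\theta=e_ae_a^\top$ gives
$$\Gamma\ge u\sqrt j-\sqrt{nbj}\ge(1-2^{-1/2})\,u\sqrt j.$$
The claim follows from $\Gamma\ge0$ and $(1-1/e)(1-2^{-1/2})>1/6$. ∎

**Theorem 6** (Lower bound). *For $n,T\ge2$, $d\ge T$ and $k\ge1$, we have $\Delta_{2k}\gtrsim\sqrt{\Lambda_k/(nT)}$.*

**Proof.** We must show that $n\sqrt T\,\Delta_{2k}\gtrsim\sqrt{n\Lambda_k}$.

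*Bounded $m_k$.* Take fully independent signs and $u=\sqrt{2n}$. The probability that $|\sum_i\sigma_i|\ge u$ is positive for each $n\ge2$, and it has a positive limit by the central limit theorem. It is thus at least a universal $p_0>0$. If $T\ge2/p_0$, apply Prop. 5 with $b=1$, $\pi=p_0$ and $j=\lfloor\log T/\log(2/p_0)\rfloor$. Otherwise, use Eq. (2) with a single non-zero task, for which $\mathbb E\,\Gamma\ge p_0(\sqrt2-1)\sqrt n$. In both cases
$$n\sqrt T\,\Delta_{2k}\gtrsim\sqrt{n\log T}.$$
If $m_k\le512c_3$, then $\Lambda_k\lesssim\log T$ and we are done. Assume from now on that $m_k>512c_3$.

*The case $k\ge2$.* Use Lemma 4 with $z=m_k/(2c_3)$, so that $u^2=nkz$ and $p=(2/m_k)^k$. Take $b=1$ and $\pi=p$. Since $2/p\le m_k^k\le T$, we may take $j=\lfloor\log T/(k\log m_k)\rfloor\ge1$. Then $u^2j\gtrsim nm_k\log T/\log m_k\ge n\Lambda_k$.

*The case $k=1$.* Let $\pi=1/(8c_3)$ and use Lemma 4 with $z=\pi m_1$, so that $u^2=nz$ and $p=1/(c_3z)$. For $b=\lfloor z/2\rfloor$ we have $1-(1-p)^b\ge1-e^{-1/(4c_3)}\ge\pi$ and $2b/\pi\le m_1\le T$. We may therefore take $j=1+\lfloor\log(T/m_1)/\log(2/\pi)\rfloor$. Then $u^2j\gtrsim nm_1(1+\log(T/m_1))\ge n\Lambda_1$. ∎

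The hard sequences are drawn independently of the learner. They arise from the linear loss with inputs $e_a$ and labels $\sigma_{t,i}$, and they satisfy $C^g=C^{\rm tot}$. They also arise from the absolute loss with labels $-M\sigma_{t,i}$, where $M$ exceeds in magnitude the finitely many predictions involved.

The obstruction does not rely on the constant 1 in front of the oracle term in Def. 2. If that term is multiplied by $\kappa\ge1$, Prop. 5 holds under the condition $u^2\ge2\kappa^2nb$. When $m_k\ge c\kappa^2$, the argument with $b=1$ then gives the same bound for $k\ge2$, and a bound of order $\min\{n^{-1/2},T^{-1/2}\}$ for $k=1$.

## 5 Method

By Lemma 2, we need a learner whose gain is large whenever $V$ exceeds $K$ in some direction. Our meta-algorithm tracks $\operatorname{Tr}e^H$, where $H$ is a multiple of a truncated version of $V-(1+\epsilon)K$. The rule $\mathrm{Lin}(e^H)$ pays for the first-order increase of this potential during a task. A second rule pays for the rest, and a higher degree permits a larger meta-step size. For symmetric $H$, let
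$$f_H(u)=\operatorname{Tr}e^{H+uu^\top}-\operatorname{Tr}e^H.$$

**Proposition 7** (Correction rule). *There are universal constants $c_0\le1$ and $c_1$ with the following property. Let $1\le k\le n$ and $m\ge1$, and set*
$$\delta=\begin{cases}1/m&k=1\\ c_0\log(1+m)/m&k\ge2,\end{cases}\qquad \eta_0=\frac\delta n,\qquad \tilde q=q\,\mathbf 1\big[\|q\|^2\le nkm\big].$$
*For every symmetric $H$, there is a rule $\mathrm{Cor}(H)$ of degree at most $2k-1$ with gain at least*
$$\eta_0^{-1}f_H(\sqrt{\eta_0}\,\tilde q)-c_1\operatorname{Tr}(e^HG).$$

The proof is in App. D. The difficulty is that the rule may lose only $\operatorname{Tr}(e^HG)$, up to a constant. An adversary can first make $q$ large in directions where $e^H$ is small, and then move to directions where it is large. We handle this by running power rules on spectral windows of $H$ and using the fact that disjoint windows share the budget $\tau\le n$.

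---

**Algorithm 1** OWO feature learning with degree at most $2k-1$, for $1\le k\le n$

**Parameters** Let $m=14m_k$, take $\delta,\eta_0,\tilde q_t$ as in Prop. 7, and let $c_2=4+2c_1$. Let $E=\{2^{-j}:0\le j\le\lceil\log_2(n\sqrt T)\rceil\}$. Let $\omega=nkm/(2^kT)$ if $T^{1/k}<n/k$, and $\omega=0$ otherwise.

**Initialization** $H_1^\epsilon=0$ for all $\epsilon\in E$

**For** $t=1$ to $T$

- Process task $t$ with the rule
$$4\omega\,\mathrm{Pow}(k,n)+\frac4{\delta T}\sum_{\epsilon\in E}\epsilon\Big(\mathrm{Lin}(e^{H_t^\epsilon})+\frac{2\epsilon}{c_2}\mathrm{Cor}(H_t^\epsilon)\Big)$$
- For all $\epsilon\in E$, update $H_{t+1}^\epsilon=H_t^\epsilon+\frac{\epsilon\eta_0}{c_2}\big(\tilde q_t\tilde q_t^\top-(1+\epsilon)G_t\big)$

---

Between tasks, the method stores $O(\log(nT))$ matrices of size $d\times d$.

**Theorem 8** (Cumulative error bound). *Let Asm. 1 hold, and let $n,T\ge2$, $k\ge1$ and $R>0$. In every dimension, there is a learner of degree at most $2k-1$ such that, for all data and all admissible pairs,*
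$$\mathrm{Reg}\le\sqrt{\frac{\operatorname{Tr}(\theta^\dagger\hat B)\operatorname{Tr}(\theta C^g)}n}+c\Big(R+\frac{\operatorname{Tr}(\theta^\dagger\hat B)}R\Big)\sqrt{\frac{\Lambda_k}{nT}}.$$

**Proof.** Let $k^*=\min\{n,\lfloor2+\log T\rfloor\}\ge2$. Since $m_{k^*}\le e$, we have $\Lambda_{k^*}\lesssim\log T\le\Lambda_k$ for all $k\ge2$. It is therefore enough to treat $k\le k^*$. We show that Alg. 1 satisfies
$$\mathcal G\ge\Gamma^2-cn\Lambda_k.\tag{3}$$

*Step 1: one task.* Fix $\epsilon\in E$, and write $\eta=\epsilon\eta_0/c_2$ and $H=H_t^\epsilon$. The function
$$\mathcal B_H(X)=\operatorname{Tr}e^{H+X}-\operatorname{Tr}e^H-\operatorname{Tr}(e^HX)$$
is convex. We have $2\eta\le\eta_0$, $G_t^2\preceq nG_t$ and $\eta n\le\epsilon/c_2$. So Lemma 11 in App. B gives
$$\begin{aligned}\mathcal B_H(H_{t+1}^\epsilon-H)&\le\tfrac12\mathcal B_H(2\eta\tilde q_t\tilde q_t^\top)+\tfrac12\mathcal B_H\big(-2\eta(1+\epsilon)G_t\big)\\&\le\frac{2\eta^2}{\eta_0^2}f_H(\sqrt{\eta_0}\,\tilde q_t)+\frac{4\eta\epsilon}{c_2}\operatorname{Tr}(e^HG_t).\end{aligned}$$
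Adding the first-order term, and using $\tilde q_t^\top e^H\tilde q_t\le q_t^\top e^Hq_t$ and $c_2=4+2c_1$, we obtain
$$\frac{\operatorname{Tr}e^{H_{t+1}^\epsilon}-\operatorname{Tr}e^H}{\eta}\le q_t^\top e^Hq_t-\operatorname{Tr}(e^HG_t)+\frac{2\epsilon}{c_2}\Big(\frac{f_H(\sqrt{\eta_0}\,\tilde q_t)}{\eta_0}-c_1\operatorname{Tr}(e^HG_t)\Big).$$
By Lemma 3 and Prop. 7, the right-hand side is at most the gain of $\mathrm{Lin}(e^H)+(2\epsilon/c_2)\mathrm{Cor}(H)$ on task $t$.

*Step 2: all tasks.* Let $N=\delta T$, and let $\mathcal G_\epsilon$ be $\epsilon/N$ times the sum over $t$ of these gains. Write $\tilde V=\sum_t\tilde q_t\tilde q_t^\top$ and $H'=H_{T+1}^\epsilon=\eta(\tilde V-(1+\epsilon)K)$. Step 1 gives
$$\mathcal G_\epsilon\ge\frac{c_2}{\eta_0N}\operatorname{Tr}(e^{H'}-I).$$
The function $\varphi(x)=e^x-1-x$ is non-negative and convex. Its tangent at $\log(1+N)$ shows that $\varphi(x)\ge N(x-\log(1+N))_+$. Also, $\operatorname{Tr}H'\ge-2\eta nT\ge-\epsilon N$. Hence $\operatorname{Tr}(e^{H'}-I)\ge\varphi(\lambda_{\max}(H'))-\epsilon N$, and
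$$\mathcal G_\epsilon\ge\Big(\epsilon\,\lambda_{\max}\big(\tilde V-(1+\epsilon)K\big)-\frac{c_2}{\eta_0}\log(1+N)\Big)_+-\frac{\epsilon c_2}{\eta_0}.\tag{4}$$

*Step 3: choice of $\epsilon$.* Define $\tilde\Gamma$ like $\Gamma$, with $\tilde V$ in place of $V$. At a maximizing $\theta$, let $a=\sqrt{\operatorname{Tr}(\theta\tilde V)}\le n\sqrt T$ and $b=\sqrt{\operatorname{Tr}(\theta K)}$, so that $\tilde\Gamma=a-b$. If $\tilde\Gamma\ge1$, some $\epsilon\in E$ lies in $(\tilde\Gamma/(2a),\tilde\Gamma/a]$. For this value,
$$\epsilon\operatorname{Tr}\big(\theta(\tilde V-(1+\epsilon)K)\big)=\epsilon\big(\tilde\Gamma(a+b)-\epsilon b^2\big)\ge\epsilon\tilde\Gamma a\ge\tilde\Gamma^2/2.$$
Since $\theta\in\mathcal S$, the same lower bound holds for $\epsilon\lambda_{\max}(\tilde V-(1+\epsilon)K)$. Summing Eq. (4) over $E$ and using $\sum_{\epsilon\in E}\epsilon\le2$ gives
$$\sum_{\epsilon\in E}\mathcal G_\epsilon\ge\frac{\tilde\Gamma^2}2-\frac{c_2}{\eta_0}\big(3+\log(1+N)\big).\tag{5}$$
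If $\tilde\Gamma<1$, Eq. (5) follows by dropping the positive parts in Eq. (4).

*Step 4: truncated tasks.* Let $Q=\sum_t\|q_t-\tilde q_t\|^2$. We claim that the total gain of $\omega\,\mathrm{Pow}(k,n)$ is at least $Q-nkm$. If $\omega=0$, then $nkm=14n^2$ and $Q=0$. Otherwise $\omega=nkm(7/m)^k$, and by Lemma 3 the gain on task $t$ is at least
$$nkm\Big(\frac{\|q_t\|^2}{nkm}\Big)^k-\frac{\omega k}2\ge\|q_t-\tilde q_t\|^2-\frac{nkm}T.$$
This proves the claim. Since $\Gamma\le\tilde\Gamma+\sqrt Q$, we have $\Gamma^2\le4(\tilde\Gamma^2/2+Q)$. Together with Eq. (5), this yields
$$\mathcal G\ge\Gamma^2-cn\Big(km+\frac{1+\log(1+\delta T)}\delta\Big).$$
For $k=1$, the bracket is of order $m_1(1+\log(1+T/m_1))\lesssim\Lambda_1$. For $2\le k\le k^*$, its second term is $\lesssim\Lambda_k$ because $\delta\le1$. So is its first term, because $k\log(1+m_k)\le k\log2+\log T\lesssim\log T$. This proves Eq. (3).

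*Step 5: rescaling.* Multiply the outputs of Alg. 1 by $\gamma=R\sqrt{T/(n\Lambda_k)}$, and let $W=T\operatorname{Tr}(\theta^\dagger\hat B)$. Eqs. (1) and (3) give
$$nT\,\mathrm{Reg}\le\sqrt W\big(\sqrt{\operatorname{Tr}(\theta K)}+\Gamma\big)-\gamma\Gamma^2+c\gamma n\Lambda_k\le\sqrt{W\operatorname{Tr}(\theta K)}+\frac W{4\gamma}+c\gamma n\Lambda_k .$$
Dividing by $nT$ proves the statement. ∎

Taking $R=1$ gives $\Delta_{2k-1}\lesssim\sqrt{\Lambda_k/(nT)}$. Since $\Delta_{2k}\le\Delta_{2k-1}$, this and Thm. 6 prove Thm. 1.

## 6 Adaptation to the statistical setting

Suppose that the tasks $\mu_t$ are i.i.d. from an environment $\rho$, and that the dataset $Z_t$ is an i.i.d. sample from $\mu_t$. Let $w_\mu$ be the minimum norm minimizer of the risk $\mathcal R_\mu$, which we assume to exist. Assume that $\mathcal E_\rho=\mathbb E\,\mathcal R_\mu(w_\mu)$ and $B_\rho=\mathbb E\,w_\mu w_\mu^\top$ are finite, and let $C_\rho=\mathbb E\,xx^\top$.

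Given a dataset $Z$ of $n$ points from a new task $\mu\sim\rho$, draw $t$ uniformly from $\{1,\dots,T\}$. Run the learner of Thm. 8 on $Z_1,\dots,Z_{t-1},Z$, and let $\bar w$ be the average of its iterates on $Z$.

**Corollary 9** (Transfer risk bound). *Let Asm. 1 hold. For every $\theta\in\mathcal S$ with $\operatorname{Ran}B_\rho\subseteq\operatorname{Ran}\theta$ and $\operatorname{Tr}(\theta^\dagger B_\rho)\le R^2$,*
$$\mathbb E\,\mathcal R_\mu(\bar w)\le\mathcal E_\rho+\sqrt{\frac{\operatorname{Tr}(\theta^\dagger B_\rho)\operatorname{Tr}(\theta C_\rho)}n}+cR\sqrt{\frac{\Lambda_k}{nT}}.$$

**Proof.** Given $Z_1,\dots,Z_{t-1}$, the pair $(\mu,Z)$ has the law of $(\mu_t,Z_t)$. Given $\mu_t$, the iterate $w_{t,i}$ is independent of the $i$-th point of $Z_t$. By Jensen's inequality, $\mathbb E\,\mathcal R_\mu(\bar w)-\mathcal E_\rho$ is then at most the expected average excess error over the comparators $\hat w_t=w_{\mu_t}$. These are almost surely admissible. Take expectations in Thm. 8 and apply Cauchy–Schwarz, with $\mathbb E\hat B=B_\rho$ and $\mathbb E\,C^g\preceq C_\rho$. ∎

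For comparison, [1, Cor. 7] has a worst-case remainder of order $T^{-1/4}$ and an additional factor $\sqrt{\log n}$ in its leading term. That result also controls the regularized risk and uses an averaged meta-parameter, two features that Cor. 9 does not have.

## 7 Examples

**Linear inner algorithms.** Let $d\ge T$. The condition $\operatorname{Tr}(\theta^\dagger\hat B)\le1$ implies $\operatorname{Tr}\hat B\le1$, so independent gradient descent on each task achieves $\mathrm{Reg}\le n^{-1/2}$. For $T\le n$, Thm. 1 gives $\Delta_1\asymp n^{-1/2}$. In this range, no meta-algorithm with a linear inner algorithm improves on the worst-case overhead of independent learning by more than a constant. A cubic inner algorithm improves on it by a factor of order $T^{1/4}$.

**Unrestricted inner algorithms.** For $d\ge T$, the optimal overhead over all learners is of order $\sqrt{\log T/(nT)}$. By Thm. 1, degree $2k$ comes within a constant of this rate exactly when $m_k$ is bounded, that is, when $k\gtrsim\min\{n,\log T\}$.

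**The method of [1].** For $\lambda,\eta>0$ and $\theta_0\in\mathcal S$, the feature learning method in [1, Algs. 7–8] is
$$w_{t,i}=-\frac{\theta_t}{\lambda i}\sum_{j<i}g_{t,j},\qquad\theta_t=\operatorname{proj}_{\mathcal S}\Big(\theta_0+\frac1{2\lambda\eta n^2}\sum_{s<t}q_sq_s^\top\Big).\tag{6}$$

**Proposition 10** (A sequence that defeats every tuning). *Let $n,d\ge2$, let $T$ be a multiple of 3, and let $\theta_0\in\mathcal S$. For the linear loss, there are data satisfying Asm. 1 and an admissible pair with $\operatorname{Tr}(\theta^\dagger\hat B)=1$ and $\operatorname{Tr}(\theta C^{\rm tot})=1/(12n)$, such that Eq. (6) has $\mathrm{Reg}\ge1/(6\sqrt n)$ for all $\lambda,\eta>0$.*

**Proof.** Work in an orthonormal eigenbasis of $\theta_0$ with $(\theta_0)_{11}\ge(\theta_0)_{22}$, and let $\xi=1/(2\sqrt n)$. All labels equal 1, so the subgradients are the inputs. Repeat the three tasks
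$$(-\xi e_1,\dots,-\xi e_1),\qquad(e_1,-e_1,0,\dots,0),\qquad(-\xi e_2,\dots,-\xi e_2).$$
Within one triple, let $\theta'$ be the feature map used in the first task. The second task has $q_t=0$, so the second and third tasks use the same map $\theta''$.

The projection is a monotone operator, which gives $\theta'_{11}\le\theta''_{11}$. On diagonal matrices it subtracts a common constant from the diagonal and takes positive parts, which gives $\theta''_{22}\le\theta''_{11}$. The learner's loss on the triple is therefore at least
$$-\frac{n\xi^2\theta'_{11}}\lambda+\frac{\theta''_{11}}{2\lambda}-\frac{n\xi^2\theta''_{22}}\lambda\ge0.$$
Take $\theta=e_2e_2^\top$ and $\hat w_t=e_2$ for all $t$. The comparator's loss on a triple is $-n\xi$, so $\mathrm{Reg}\ge\xi/3$. Finally, $\operatorname{Tr}(\theta C^{\rm tot})=\xi^2/3$. ∎

The bound in [1, Cor. 6] involves $\frac1T\sum_t\operatorname{Tr}(\theta_t\hat C_t)$, where $\hat C_t=\sum_ix_{t,i}x_{t,i}^\top/i$. If $\theta_t$ could be replaced there by the comparator's $\theta$, this example would have $\mathrm{Reg}\lesssim\sqrt{\log n}/n+T^{-1/4}$. That is false for large $n$ and $T\gg n^2$. So no sharper analysis of Eq. (6) can make this replacement. By Thm. 8 with $k=1$, a different learner of degree one does attain the oracle's term.

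## 8 Conclusion

We determined, up to universal constants, the cost of competing with the best feature map in high-dimensional adversarial OWO learning, for every degree of the inner algorithm. Neither the $T^{-1/4}$ remainder nor the modified covariance in [1] is forced by the problem. The linearity of the inner algorithm does have a cost, which is of order $\sqrt{\min\{n,T\}}$ up to logarithmic factors.

Our lower bounds use dependent labels and comparators whose norm is concentrated on few tasks. We do not claim that the same hierarchy holds for i.i.d. data, in fixed dimension, or under a bound on each $\|\hat w_t\|$. We have not optimized the constants, which are large for $k\ge2$.

## References

[1] G. Denevi, D. Stamos, C. Ciliberto, M. Pontil. Online-within-online meta-learning. NeurIPS, 2019.

[2] M. Khodak, M.-F. Balcan, A. Talwalkar. Provable guarantees for gradient-based meta-learning. ICML, 2019.

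[3] M. Khodak, M.-F. Balcan, A. Talwalkar. Adaptive gradient-based meta-learning methods. NeurIPS, 2019.

[4] G. Denevi, D. Stamos, M. Pontil. Online parameter-free learning of multiple low variance tasks. UAI, 2020.

[5] H. B. McMahan, F. Orabona. Unconstrained online linear learning in Hilbert spaces: minimax algorithms and normal approximations. COLT, 2014.

[6] F. Orabona, D. Pál. Coin betting and parameter-free online learning. NeurIPS, 2016.

[7] H. Derksen, P. Ivanov, C. H. Lee, E. Viola. Pseudorandomness, symmetry, smoothing: II. arXiv:2407.12110, 2024.

[8] A. Maurer, M. Pontil, B. Romera-Paredes. The benefit of multitask representation learning. JMLR, 2016.

[9] G. Denevi, C. Ciliberto, D. Stamos, M. Pontil. Incremental learning-to-learn with statistical guarantees. UAI, 2018.

[10] B. Bullins, E. Hazan, A. Kalai, R. Livni. Generalize across tasks: efficient algorithms for linear representation learning. ALT, 2019.

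[11] D. J. Foster, A. Rakhlin, K. Sridharan. Online learning: sufficient statistics and the Burkholder method. COLT, 2018.

[12] N. Saunshi, Y. Zhang, M. Khodak, S. Arora. A sample complexity separation between non-convex and convex meta-learning. ICML, 2020.

[13] Y. Arjevani, O. Shamir. On the iteration complexity of oblivious first-order optimization algorithms. ICML, 2016.

[14] M. Bun, T. Steinke. Weighted polynomial approximations: limits for learning and pseudorandomness. RANDOM, 2015.

[15] K. Tsuda, G. Rätsch, M. K. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. JMLR, 2005.

[16] D. Hsu, S. M. Kakade, T. Zhang. Tail inequalities for sums of random matrices that depend on the intrinsic dimension. Electronic Communications in Probability, 2012.

[17] A. Cutkosky. Combining online learning guarantees. COLT, 2019.

[18] M. Minsky, S. Papert. *Perceptrons*. MIT Press, 1969.

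[19] J. A. Tropp. An introduction to matrix concentration inequalities. Foundations and Trends in Machine Learning, 2015.

# Appendix

App. A compares our results with earlier ones. App. B collects facts on the trace exponential. App. C proves Lemma 4 and App. D proves Prop. 7.

## A Previous work

**Upper bounds.** Remainders of order $T^{-1/2}$ are known for representation learning in the batch statistical setting [8]. The methods of [9, 10] learn a feature map sequentially, but process each task in one batch. In [3], a full-matrix preconditioner is learned from within-task optima, with a remainder that depends on the dimension. For a shared bias, [4] obtains faster upper bounds by updating the meta-parameter after every point.

The closest fully online result that we know of is the matrix prediction algorithm of [11]. Apply it to the $d\times T$ matrices that have $x_{t,i}$ in column $t$ and zeros elsewhere. For $\operatorname{Tr}(\theta^\dagger\hat B)\le1$, its average regret is of order
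$$\sqrt{\Big(\frac{\|C^{\rm tot}\|_\infty}n+\frac1{nT}\Big)\log(d+T)},$$
where $\|\cdot\|_\infty$ is the operator norm. This already avoids $T^{-1/4}$, by an algorithm with no restriction on the degree. At large degree, Thm. 8 removes the logarithm from the leading term, replaces $\|C^{\rm tot}\|_\infty$ by $\operatorname{Tr}(\theta C^g)$ with constant one, and removes the dimension. Thm. 6 shows that the remaining $\log T$ is necessary.

**Lower bounds.** The lower bound of [2] concerns the dependence on task similarity. In [12], convex initialization-based methods are shown to be unable to exploit a shared subspace. Lower bounds for linear update rules in single-task optimization are developed in [13]. We are not aware of earlier Meta-Learning bounds in terms of the degree of the inner algorithm.

**Techniques.** The tightness of tail bounds under limited independence is studied in [7, 14]. Matrix exponential updates go back to [15], and the use of $e^x-1-x$ to avoid dimension factors comes from [16]. The proof of Lemma 3 is a betting argument in the style of [5, 6]. Adding learners in order to combine their guarantees follows [17].

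## B Preliminaries on the trace exponential

On symmetric matrices, $X\mapsto\operatorname{Tr}e^X$ is convex and increasing in the semidefinite order. It also satisfies the Golden–Thompson inequality $\operatorname{Tr}e^{H+X}\le\operatorname{Tr}(e^He^X)$; see [19].

**Lemma 11** (Perturbation bounds). *Let $H$ be symmetric, $u\in\mathbb R^d$, $s\in[0,1]$ and $Z\succeq0$. Then:*

1. *$f_H(u)\le\dfrac{e^{\|u\|^2}-1}{\|u\|^2}\,u^\top e^Hu$ for $u\ne0$;*
2. *$\mathcal B_H(suu^\top)\le s^2f_H(u)$;*
3. *$\mathcal B_H(-Z)\le\frac12\operatorname{Tr}(e^HZ^2)$.*

**Proof.** Points 1 and 3 follow from Golden–Thompson, using respectively
$$e^{uu^\top}=I+\frac{e^{\|u\|^2}-1}{\|u\|^2}uu^\top,\qquad e^{-Z}\preceq I-Z+\tfrac12Z^2.$$
For point 2, write $\operatorname{Tr}e^{H+suu^\top}=\sum_{j\ge0}\beta_js^j$. By the Dyson expansion, $\beta_j$ for $j\ge1$ is the integral of
$$\operatorname{Tr}\big(e^{a_0H}uu^\top e^{a_1H}\cdots uu^\top e^{a_jH}\big)$$
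over the simplex $\{a_l\ge0,\ \sum_la_l=1\}$. The integrand is a product of numbers of the form $u^\top e^{aH}u$, so $\beta_j\ge0$. Hence $\mathcal B_H(suu^\top)=\sum_{j\ge2}\beta_js^j\le s^2\sum_{j\ge1}\beta_j=s^2f_H(u)$. ∎

## C Signs with a heavy tail, proof of Lemma 4

Let $\mathcal N$ be the set of integers in $[0,n]$ with the parity of $n$. Let $\nu$ be the law on $\mathcal N$ of the absolute value of a sum of $n$ independent uniform signs. We use the standard estimate $\binom nj\ge e^{n\mathsf H(j/n)}/\sqrt{2n}$, where $\mathsf H$ is the binary entropy in nats, together with $\log2-\mathsf H(\frac{1+x}2)\le x^2$. They give
$$\nu(a)\ge e^{-a^2/n}/\sqrt{2n},\qquad a\in\mathcal N.\tag{7}$$

Let $u$ be the smallest element of $\mathcal N$ with $u\ge\sqrt{nkz}$. It exists because $nkz\le n^2$, and it satisfies $u^2\le4nkz$. We move mass to $u$ while preserving the first $k$ even moments.

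Let $h=\lceil\sqrt{n/k}\rceil$. For each of the $h$ points $a\in\mathcal N\cap[0,2h)$, consider the nodes $a_j=a+2hj$, $0\le j\le k$. All these nodes are distinct elements of $\mathcal N$, and they are smaller than $2h(k+1)\le8\sqrt{nk}\le u$. By Lagrange interpolation, every polynomial $P$ of degree at most $k$ satisfies
$$P(u^2)=\sum_{j=0}^kL_{a,j}P(a_j^2),\qquad L_{a,j}=\prod_{l\ne j}\frac{u^2-a_l^2}{a_j^2-a_l^2}.$$
We have $|a_j^2-a_l^2|\ge4h^2|j-l|(j+l)$. Moreover,
$$\prod_{l\ne j}|j-l|=j!(k-j)!\ge2^{-k}k!,\qquad\prod_{l\ne j}(j+l)\ge k!.$$
Using $k!\ge(k/e)^k$, the denominator of $L_{a,j}$ is at least $(2nk/e^2)^k$ in absolute value. Hence $|L_{a,j}|\le(2e^2z)^k$.

Let $p=(4e^{66}z)^{-k}$ and, writing $\delta_x$ for a point mass, define
$$\nu'=\nu+p\Big(\delta_u-\frac1h\sum_{a,j}L_{a,j}\delta_{a_j}\Big).$$
The mass removed at a node is at most $(2e^{64})^{-k}/h\le e^{-64k}/\sqrt{2n}$, so $\nu'$ is non-negative by Eq. (7). By construction, $\nu'$ and $\nu$ give the same integral to $1,x^2,\dots,x^{2k}$. In particular, $\nu'$ is a probability measure, and $\nu'(u)\ge p$.

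Draw a number from $\nu'$ and give it a uniform random sign. Then draw $\sigma$ uniformly among the sign vectors with that sum. The moments of $\sum_i\sigma_i$ up to order $2k+1$ equal those for independent signs. By Minsky–Papert symmetrization [18], the average of $\prod_{i\in J}\sigma_i$ over the vectors with a given sum is a polynomial of degree at most $|J|$ in that sum. Consequently $\mathbb E\prod_{i\in J}\sigma_i=0$ whenever $1\le|J|\le2k+1$, and $\sigma$ is $(2k+1)$-wise independent. ∎

## D The correction rule, proof of Prop. 7

For $k=1$ we have $\eta_0\|\tilde q\|^2\le1$. Lemma 11 gives $f_H(\sqrt{\eta_0}\,\tilde q)\le2\eta_0\,q^\top e^Hq$, so $\mathrm{Cor}(H)=2\,\mathrm{Lin}(e^H)$ works with any $c_1\ge2$. Assume from now on that $2\le k\le n$, and note that $\delta\le c_0\le1$.

### D.1 The rule

For $a\in\mathbb Z$ and $h\in\{2,4,8,\dots\}$, let $P_{a,h}$ be the spectral projection of $H$ for the interval $[a,a+h)$. For $1\le j\le h$, let
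$$r_h=\min\{h,k\},\qquad v_{h,j}=r_h+jn/h.$$
For every triple $(a,h,j)$, run $\mathrm{Pow}(r_h,v_{h,j})$ on the projected subgradients $P_{a,h}g_i$. Its outputs lie in the range of $P_{a,h}$, so its gain is the same against $g_i$ as against $P_{a,h}g_i$. Add all these rules, with weights $ne^{a-h}$, to $\mathrm{Lin}(e^H)$.

The outputs of the power rules are bounded in terms of $n$ and $k$ alone, and they vanish for $a>\lambda_{\max}(H)$. The series therefore converges absolutely and defines a rule of degree at most $2k-1$. Let
$$M=q^\top e^Hq+\sum_{a,h,j}ne^{a-h}\Big(\frac{\|P_{a,h}q\|^2}{7r_hv_{h,j}}\Big)^{r_h}\mathbf 1\big[\operatorname{Tr}(P_{a,h}G)\le v_{h,j}\big].$$
We have $nr_h/v_{h,j}\le h^2$, $\sum_ae^aP_{a,h}\preceq2e^H$ and $\sum_hh^3e^{-h}\le3$. By Lemma 3, the gain of the rule is at least $M-4\operatorname{Tr}(e^HG)$.

It remains to prove that, for a universal $c'$,
$$f_H(\sqrt{\eta_0}\,q)\le c'\eta_0M\qquad\text{whenever }0<\|q\|^2\le nkm.\tag{8}$$
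Indeed, since $M\ge0$ and $f_H(0)=0$, multiplying the rule by $c'$ then proves the proposition with $c_1=4c'$.

### D.2 The spectral profile of $q$

Let $b=\lceil\log(\eta_0M)\rceil$, so that $\eta_0M\le e^b\le e\,\eta_0M$. Let $q^{(0)}$ be the spectral component of $q$ for $[b-2,\infty)$. For $h\in\{2,4,\dots\}$, let
$$q^{(h)}=P_{b-2h,h}\,q,\qquad\tau^{(h)}=\operatorname{Tr}(P_{b-2h,h}G),\qquad\alpha_h=\frac{2\eta_0\|q^{(h)}\|^2}h.$$
The intervals $[b-2h,b-h)$ partition $(-\infty,b-2)$. Hence $q=q^{(0)}+\sum_hq^{(h)}$ and $\sum_h\tau^{(h)}\le n$. We claim that $\sum_h\alpha_h\le1/2$ if $c_0$ is small enough.

For each $h$, choose $j=\max\{1,\lceil h\tau^{(h)}/n\rceil\}$ and write $v_h=v_{h,j}$. Then
$$\tau^{(h)}\le v_h\le\min\{r_h+\tau^{(h)}+n/h,\ 2n\}.$$
The term of $M$ with index $(b-2h,h,j)$ has weight $ne^{b-3h}$, and it is at most $M\le ne^b/\delta$. Since $r_h\ge2$ and $\delta\le1$, we deduce that
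$$\|q^{(h)}\|^2\le7r_hv_h\,e^{3h/r_h}\,\delta^{-1/2}.\tag{9}$$

*Windows with $h\le k$.* Here $r_h=h$, and Eq. (9) gives $\alpha_h\le14e^3\sqrt\delta\,v_h/n$. Since $h$ ranges over powers of two, $\sum_{h\le k}v_h\le2k+n+n\le4n$. These windows contribute at most $56e^3\sqrt{c_0}$.

*Windows with $h>k$.* Let $x=h/k>1$. Eq. (9) and the bound $\|q\|^2\le nkm$ give
$$\alpha_h\le\frac2x\min\big\{14\sqrt\delta\,e^{3x},\ \delta m\big\}.$$
We use the first bound for $x\le x_0=\frac1{12}\log(1+m)$ and the second for $x>x_0$. Consecutive values of $x$ double, so the sums of $1/x$ over the two ranges are at most $2$ and $2/x_0$. These windows contribute at most
$$56\sqrt\delta\,(1+m)^{1/4}+\frac{48\,\delta m}{\log(1+m)}\le56\sqrt{c_0}+48c_0,$$
where we used $\log(1+m)\le m/\sqrt{1+m}$. The claim follows for a small universal $c_0$.

### D.3 Proof of Eq. (8)

Omit the indices with $q^{(h)}=0$. Since $\frac12+\sum_h\alpha_h\le1$, Cauchy–Schwarz gives
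$$qq^\top\preceq2\,q^{(0)}q^{(0)\top}+\sum_h\alpha_h^{-1}q^{(h)}q^{(h)\top}.$$
The terms on the right act on mutually orthogonal invariant subspaces of $H$. By monotonicity of the trace exponential,
$$f_H(\sqrt{\eta_0}\,q)\le f_H\big(\sqrt{2\eta_0}\,q^{(0)}\big)+\sum_hf_H\big(\sqrt{\eta_0/\alpha_h}\,q^{(h)}\big).$$
We bound each term by the first point of Lemma 11.

The vector in the $h$-th term has squared norm $h/2$ and lies in a subspace on which $H\preceq(b-h)I$. That term is thus at most $e^{b-h/2}$, and the sum over $h$ is at most $e^b\le e\,\eta_0M$.

For the first term, we have $e^{b-2}\|q^{(0)}\|^2\le q^{(0)\top}e^Hq^{(0)}\le M\le e^b/\eta_0$. So $\eta_0\|q^{(0)}\|^2\le e^2$, and the term is at most $2e^{2e^2}\eta_0M$.

Hence Eq. (8) holds with $c'=2e^{2e^2}+e$. ∎
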